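# A Square-Log Law for the Optimal Latency of Wireless Decentralized Learning over Path-Loss Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ learning nodes placed uniformly in a disc of radius $R$, each exchanging gradients with the nodes within distance $Rn^{-\beta}$, where $\beta\in(0,\frac12)$. Channels are static and line-of-sight, with a fixed carrier and path-loss exponent $\alpha\ge2$. Positions are known and block lengths are unrestricted. Let $\Delta=n^{1-2\beta}$ be the typical degree and $\rho$ the signal-to-noise ratio at the typical node spacing. We assume that $\rho$ is at most polynomial in $n$, that $\rho\ge2$ if $\alpha>2$, and that $\rho\ge(\log n)^{400}$ if $\alpha=2$. We prove that, with high probability, the optimal latency per bit over all codes is $\Theta(\Delta^{3/2}/\log^2\rho)$ for sending a separate message on every link, and $\Theta(\Delta^{1/2}/\log^2\rho)$ for computing all neighborhood sums exactly. Under the same assumptions, the Shannon capacity for random source–destination pairs is $\Theta(\sqrt n\log^2\rho)$ in total. It therefore grows as the square of the signal-to-noise ratio in decibels, and equals $\Theta(\sqrt n\log^2n)$ at fixed transmit power.

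## I. Introduction

In decentralized learning, devices keep their data and repeatedly combine their updates with those of nearby devices. When the model is large and the devices share a radio channel, this exchange can dominate the training time. How fast can it be done?

Naderializadeh [1] posed this question for random geometric graphs with deterministic path loss. His scheme activates sets of links on which treating interference as noise (TIN) is approximately optimal [2]. Its stated latency at fixed power is $O(n^{2-3\beta}/(\beta\log n))$, and no converse is given. Broadcast and over-the-air schemes were developed in [3], [4]. Optimal training times on networks with prescribed link bandwidths are studied in [5].

A sharp answer requires the capacity of the network up to a constant factor. Multihop routing achieves total throughput of order $\sqrt n$ [6], [7]. For $\alpha>2$, TIN cannot improve this order even with adaptive rates [8]. For arbitrary codes, Xie and Kumar [9] bounded the transport capacity by a multiple of the total power, under strong attenuation and a minimum node spacing. Özgür, Lévêque and Preissmann [10] bounded the cut capacity without fading for weak attenuation. Franceschetti, Migliore and Minero [11] proved an $O(\sqrt n\log^2n)$ bound in a different, electromagnetic model. Line-of-sight scaling exponents were found in [12], [13]. Independent random phases behave differently and permit nearly linear throughput [14]. These results suggest that cooperation offers no gain once the wavelength exceeds the node spacing.

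In this paper, we determine the exact order in both $n$ and the signal-to-noise ratio (SNR) $\rho$. We consider non-fading channels with a fixed carrier, long blocks, and the SNR range (2) below, which includes the setting of [1] for every $\alpha\ge2$. Cooperation turns out to raise the throughput from $\sqrt n$ to $\sqrt n\log^2\rho$, and no code does better. To our knowledge, neither half of this statement was known.

One logarithm comes from the rate of each node, and the other from the length of each hop. Two groups of $m^2$ nodes at distance of order $m$ support order $m^2$ streams, the weakest with gain $e^{-O(m)}$. We can therefore take $m$ proportional to $\log\rho$. Joint decoding after every hop would cost too much, so we decode only after many hops. This forces us to bound the singular values of every cut of a relay network, however irregular the cut is.

We build on several earlier ideas. The relays use quantize-map-and-forward [15], [16], with the coarse quantization of [17]. Distributing codewords and collecting observations within clusters comes from [14], and routing around sparse areas comes from [7]. Our singular value bound uses Yomdin's approach to discrete Remez inequalities [18]. Our converse uses the decomposition behind the fast multipole method [19].

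## II. System Model

Consider $n$ independent uniform nodes in a disc of radius $R$. Two nodes are neighbors if their distance is at most $Rn^{-\beta}$. We measure length in units of $R\sqrt{\pi/n}$. The positions $z_1,\dots,z_n\in\mathbb C$ then have density one in a centered disc $\Omega$ of radius $R_n=\sqrt{n/\pi}$. The neighborhood radius is $D=R_nn^{-\beta}$, and $\Delta=\pi D^2=n^{1-2\beta}$.

In a *traffic matrix* $(b_{ij})$, node $i$ has an independent uniform message of $\lfloor b_{ij}B\rfloor$ bits for node $j$. The *latency* is the infimum of $\limsup T/B$ over codes of length $T$ whose error probability vanishes as $B\to\infty$, with the network fixed. The *load* is the largest row or column sum. The *range* is the largest distance between $i$ and $j$ with $b_{ij}>0$.

We consider two forms of gradient exchange.

- **Link exchange.** Here $b_{ij}=1$ for all neighbors $i,j$, and $b_{ij}=0$ otherwise. Each link carries its own payload, as in the scheme of [1]. The latency is $\delta_{\mathsf{link}}$.
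- **Neighborhood summation.** Each node holds $B$ independent uniform words in $\mathbb Z/2^\omega\mathbb Z$, for any word length $\omega\ge1$. It must recover the coordinatewise sum over itself and its neighbors. This is a fixed-point form of the mixing step of decentralized gradient descent. The latency $\delta_{\mathsf{sum}}$ is defined using $T/(\omega B)$.

### A. Wireless Communication Model

Each node has one antenna and knows all positions. In each slot, node $j$ receives

$$Y_j=\sqrt\rho\sum_{i\ne j}h(z_j,z_i)X_i+Z_j,\qquad h(z,w)=\frac{e^{-\mathrm i\kappa_n|z-w|}}{|z-w|^{\alpha/2}}.\tag{1}$$

The noises are independent $\mathcal{CN}(0,1)$, and each input has average power at most one. Here $\kappa_n=\kappa R/R_n$, where $\kappa\ge0$ is a fixed physical wavenumber. The power gains are those of [1], which does not specify phases. Our converse allows full-duplex nodes, while our scheme is half-duplex.

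If $\gamma$ is the SNR at one meter, then $\rho=\gamma(R\sqrt{\pi/n})^{-\alpha}$. We allow $\gamma$ to depend on $n$, fix $A>0$, and assume

$$2\le\rho\le n^A\quad(\alpha>2),\qquad(\log n)^{400}\le\rho\le n^A\quad(\alpha=2).\tag{2}$$

Fixed power gives $\rho=\Theta(n^{\alpha/2})$. Fixed $\rho$ with $\kappa=0$ gives the classical extended network without fading.

Write

$$\Lambda=\log_2\rho,\qquad\ell=\lceil\log n\rceil,\qquad\nu=\sum_{i=1}^ni^{1-\alpha}.$$

Thus $\nu=O(1)$ for $\alpha>2$, and $\nu=O(\ell)$ for $\alpha=2$. Positive constants $c,C$, and those in asymptotic notation, depend only on $\alpha,\beta,\kappa R,A$. We take $n$ large, and "w.h.p." means with probability tending to one over the positions.

## III. Forming the Routing Grids

An *$s$-square* is a square of the grid $s\mathbb Z^2$. It is *inner* if it lies in $\Omega$. Two squares are adjacent if they share a side.

The probability of any event is at most $e\sqrt n$ times its probability under a unit-intensity Poisson process on $\Omega$. Indeed, that process has exactly $n$ points with probability at least $1/(e\sqrt n)$.

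**Lemma 1.** *W.h.p., the following hold.*

*(a) Each $\ell$-square has at most $2\ell^2$ nodes, and at least $\ell^2/2$ if it is inner.*

*(b) If $n_u$ counts the nodes in the unit square $u$, then $\sum_un_u^2\le C\sqrt n$ along every row and column of the unit grid.*

*Proof.* Part (a) follows from the Chernoff bound. Under the Poisson law, each sum in (b) has $O(\sqrt n)$ independent terms with bounded moments. Its sixth central moment is $O(n^{3/2})$, so it exceeds its mean by $\sqrt n$ with probability $O(n^{-3/2})$. Multiply by the $O(\sqrt n)$ rows and columns, and by $e\sqrt n$. ∎

We work on this event from now on.

**Lemma 2.** *Let $\ell\le s\le R_n/10$. Each node can be assigned to an inner $s$-square lying entirely within distance $4s$ of it. Traffic of load $b$ and range $d$ can be routed between the assigned squares, through adjacent inner squares, so that each square handles at most $Cbs(d+s)$.*

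*Proof.* Move the node's position a distance $2s$ toward the origin, stopping at the origin if it is reached. Assign the node to the square containing the resulting point. Each square is assigned $O(s^2)$ nodes.

Two inner squares are joined by an L-shaped path of inner squares, whose vertical leg uses the column closer to the origin. A route visiting a given square has an endpoint in its row or column, within distance $d+O(s)$. There are $O(d/s+1)$ such endpoints, each with traffic $O(bs^2)$. ∎

**Lemma 3.** *Let $s\ge1$, and choose at most one head node in each $s$-square. All heads can simultaneously communicate to and from nodes within distance $5s$, each at total rate $c\min\{\rho s^{-\alpha},1/\nu\}$.*

*Proof.* Time-share among the $400$ classes of squares modulo $20$. Activate one link per head, with a fresh Gaussian codebook. The signal power is at least $\rho(5s)^{-\alpha}$. The $i$th ring of active squares has at most $8i$ interferers, at distance at least $9is$. The interference power is therefore at most $C\rho s^{-\alpha}\nu$, and TIN gives the claim. ∎

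Given simultaneous links, traffic on fixed routes has latency at most the largest ratio of traffic to rate on a link. To see this, split the messages into packets and pipeline them. The filling time is negligible because $B\to\infty$ at fixed $n$. Lemmas 2 and 3 with $s=\ell$ thus give the preliminary bound

$$\delta\le Cb\,\ell^{\alpha+1}(d+\ell).\tag{3}$$

The next lemma shows that a distant transmitter produces an almost polynomial field.

**Lemma 4.** *Let $Q$ be a square of side $s$ and center $o$, and let $t=|w-o|\in[4s,3R_n]$. For each $p\ge1$, there is a polynomial $P_w$ of degree less than $p$ in the two coordinates of $z$ such that*

$$|h(z,w)-P_w(z)|\le Ct^{-\alpha/2}(2s/t)^p\qquad(z\in Q).$$

*Proof.* Put $v=(z-o)/(o-w)$. For real $\zeta$,

$$|o+\zeta(z-o)-w|^2=t^2(1+\zeta v)(1+\zeta\bar v).$$

Hence $h(o+\zeta(z-o),w)$ extends holomorphically to $|\zeta|\le t/(2s)$. There it is bounded by $2^{\alpha/2}t^{-\alpha/2}e^{3\kappa_nt/2}\le Ct^{-\alpha/2}$. Its $j$th Taylor coefficient is a homogeneous polynomial of degree $j$ in $v,\bar v$. Apply Cauchy's estimate and sum the tail at $\zeta=1$. ∎

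## IV. Main Result

**Theorem 1.** *In model (1), under assumption (2), w.h.p.*

$$\delta_{\mathsf{link}}=\Theta\!\left(\frac{n^{3/2-3\beta}}{\log^2\rho}\right),\qquad\delta_{\mathsf{sum}}=\Theta\!\left(\frac{n^{1/2-\beta}}{\log^2\rho}\right).$$

The proof rests on the following bounds for general traffic.

**Theorem 2.** *In model (1), under assumption (2), w.h.p. every traffic matrix of load $b$ and range $d$ has latency $\delta$ satisfying*

$$\frac{c}{n\Lambda^2}\sum_{i,j}b_{ij}|z_i-z_j|\ \le\ \delta\ \le\ Cb\left(\frac d{\Lambda^2}+(\log n)^C\right).$$

A uniformly random permutation has load one, range $O(\sqrt n)$ and, w.h.p., total distance $\Theta(n^{3/2})$. Recall that the transport capacity is the supremum of the sum of rate times distance over all achievable rate matrices. We obtain the following.

**Corollary 1.** *Under the same assumptions, w.h.p. the transport capacity is $\Theta(n\log^2\rho)$ in our units. The largest common rate for a uniformly random pairing of sources and destinations is $\Theta(\log^2\rho/\sqrt n)$.*

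**Remark 1.** At fixed power, $\delta_{\mathsf{link}}$ is smaller than the bound stated in [1] by a factor of order $\sqrt n\log n$. The power of $n$ comes from relaying, and the denominator $\log^2n$ comes from cooperation. The transport capacity is then $\Theta(R\sqrt n\log^2n)$ bit-meters per slot. For $\alpha>2$, this exceeds the limit of multihop TIN [8] by a factor of order $\log^2n$.

**Remark 2.** These are Shannon limits, with large constants and long random codes. As in [1], the path-loss formula is used at all distances. We make no claim about fading, or about the multicast task in which every neighbor must recover the same individual gradient.

## V. Achievable Scheme

We may assume that $\rho$ exceeds a large constant $\rho_0$. For $\alpha=2$ this is automatic. Otherwise, if $\rho<\rho_0$, transmit with power $\rho_0/\rho$ in a fraction $\rho/\rho_0$ of the slots, at a constant cost.

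Our error bounds are averages over random codes and hold for every value of the messages. The stages can therefore be composed, and the randomness fixed at the end.

We start with the channel between two small groups of nodes. Let $\sigma_j$ denote the $j$th largest singular value.

**Lemma 5.** *There are an integer $g\ge8$ and a constant $C_1\ge2$, depending only on $\alpha$, with the following property. Let $k\ge1$ be an integer and $m=1600k$. Let $Q$ be an $m$-square. Suppose that $\mathcal A\subset Q$ and $\mathcal B\subset Q+gm$ each consist of at least $m^2/4$ points in distinct unit squares. Then*

$$\sigma_{k^2}\Big(\big(|z-w|^{-\alpha/2}\big)_{z\in\mathcal B,\,w\in\mathcal A}\Big)\ge C_1^{-k}.$$

The proof is in Appendix A.

### A. Highways

Let $g'$ be a large constant multiple of $g$, chosen in Lemma 6. Choose $\varepsilon>0$ with $\varepsilon\log_2C_1\le\min\{1/32,1/(4A)\}$, and set

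$$k=\lfloor\varepsilon\Lambda\rfloor,\quad m=1600k,\quad\tau=g'm\lceil\nu\rceil,\quad K=\tau^3,\quad W=\tau^7,\quad L=KW.$$

The constant $\rho_0$ is chosen last. By (2), we may assume

$$k\ge2,\qquad\rho\ge\max\{\tau^{300},m^\alpha\},\qquad\Lambda\le C\tau,\qquad L\le(\log n)^C.\tag{4}$$

We call $m$-squares *boxes*, $W$-squares *cells*, and $L$-squares *districts*. An inner district is *good* if at least half of the unit squares in each of its boxes are occupied. In each box of a good district, select exactly $m^2/2$ nodes in distinct unit squares. These are the *relays*.

Take a cell of a good district, and its translate by $L$ in an adjacent good district. The straight run of $K+1$ cells from the first to the second is a *highway*. We describe a rightward highway; the other directions follow by rotation.

The highway uses the boxes at horizontal offsets $0,gm,2gm,\dots,L$ and vertical offsets $0,g'm,2g'm,\dots,W-g'm$. Boxes with the same horizontal offset form a *column*, and those with the same vertical offset form a *lane*. Together they contain $N\le\tau^{17}$ relays.

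A *step* consists of two slots. Even columns transmit in the first slot and odd columns in the second. Each relay listens in its other slot. The channel matrix $\widehat H$ of a step has entries $h(z_j,z_i)$ between columns of opposite parity, and zero elsewhere. All its entries have modulus at most one.

**Lemma 6.** *There is an integer $r\ge cW\Lambda$ with the following property. If a set $\mathcal S$ of highway relays contains the first column and avoids the last, then*

$$\sigma_r\big(\widehat H[\mathcal S^c,\mathcal S]\big)\ge\rho^{-1/16}.$$

*Proof.* In each lane $u$, some box with at least half of its relays in $\mathcal S$ is followed by a box with less than half in $\mathcal S$. Let $\mathcal A_u$ be the relays of the former that lie in $\mathcal S$. Let $\mathcal B_u$ be the relays of the latter that lie outside $\mathcal S$. Keep at least half of the lanes, so that all the sets $\mathcal A_u$ lie in columns of the same parity.

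First suppose $\kappa=0$. By Lemma 5, there is a $k^2$-dimensional space of inputs $v$ on $\mathcal A_u$ whose outputs on $\mathcal B_u$ have norm at least $C_1^{-k}\|v\|$. Within this space, require

$$\sum_{w\in\mathcal A_u}v_wP(w)=0\quad\text{for all polynomials $P$ of degree less than $k$.}$$

These $k(k+1)/2$ conditions leave a subspace $E_u$ of dimension at least $k^2/4$.

A receiver $j$ lanes away is at distance at least $g'jm/2$ from the center of the transmitting box. Apply Lemma 4 in the transmitter variable. It shows that the map from $E_u$ to the selected receivers of that lane has norm at most $Cm^2(4/(g'j))^k$. The sum over the other lanes is at most $Cm^2(4/g')^k$. Choose $g'$ so that this is at most $C_1^{-k}/2$ for all $k\ge2$.

By the Schur test, every $v\in\bigoplus_uE_u$ now has output norm at least $C_1^{-k}\|v\|/2$. This space has dimension at least $r=\lceil Wk^2/(8g'm)\rceil\ge cW\Lambda$.

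Restoring the phases changes each entry by at most $\kappa_n$, since all the distances involved are at least one and $\alpha\ge2$. The perturbation has norm at most $N\kappa_n\le n^{-1/2+o(1)}$. Our choice of $\varepsilon$ gives $C_1^{-k}\ge\max\{n^{-1/4},\rho^{-1/32}\}$. Hence $\sigma_r\ge C_1^{-k}/4\ge\rho^{-1/16}$. ∎

### B. Coding Along a Highway

Group the highways by direction and by the coordinates of their first cell, taken modulo $K+6$ lengthwise and modulo $6$ crosswise. This gives $24(K+6)$ *classes*. Highways in one class are at least $5W$ apart.

**Lemma 7.** *Suppose that each highway has an encoder that supplies $O(\Lambda T)$ bits in advance to each first-column relay, and a decoder that afterwards collects $O(\Lambda T)$ bits from each last-column relay. Then all highways of a class can simultaneously carry $cW\Lambda^2T$ bits each in $T$ steps, with error probability tending to zero as $T\to\infty$.*

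*Proof.* Put $q=\rho^{1/8}$. By (4), $q\ge20N^2$.

*The code.* In step $t$, relay $j$ adds to its observation an independent dither, uniform on a $q$-square with a corner at the origin. It records which $q$-square contains the result. All squares missing the centered disc of radius $\rho^3$ are recorded as a single overflow symbol. A symbol thus takes $O(\Lambda)$ bits.

Transmissions are read from tables of independent entries, uniform on the unit disc. A first-column relay uses the entry indexed by $(j,t,\text{message})$. Every other relay uses the entry indexed by $j$, $t$ and all the symbols it recorded before step $t$. Different highways have independent tables. The decoder knows its highway's tables and dithers.

Let $X(t)$ be the vector of entries used in step $t$. The encoder rounds the real and imaginary parts of the first-column entries toward zero, with error at most $1/(2N\sqrt\rho)$ per entry. This takes $O(\Lambda)$ bits per entry and changes each observation on that highway by at most $1/2$.

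*Interference.* Given the past, the symbols sent by other highways are independent, have mean zero, and have modulus at most one. Their senders occupy distinct unit squares. The interference $I_j$ at relay $j$ therefore satisfies $\mathbb E|I_j|^2\le C\rho\nu$.

Apply Lemma 4 on each cell with $p=\lceil2\Lambda\rceil$, separately for the two slots. This gives $I=I'+I''$. Here $I'$ lies in a fixed complex subspace of dimension at most $2(K+1)p^2$, and $\mathbb E|I_j''|^2\le C\rho\nu4^{-p}$. By Markov's inequality, except with probability $CN\rho^{-2}\le N/q$,

$$\|I''\|_\infty\le1/4,\qquad\|I'\|_\infty\le2\rho^2.$$

This ball in the subspace has a $1/4$-net $\mathcal N$ in the maximum norm, with $\log_2|\mathcal N|\le CK\Lambda^3$. On this event, the observations are

$$\sqrt\rho\,\widehat HX(t)+\theta+e+Z,\qquad\theta\in\mathcal N,\quad\|e\|_\infty\le1.$$

Call a step *regular* if, for some $\theta\in\mathcal N$, all recorded symbols equal those obtained from $\sqrt\rho\,\widehat HX(t)+\theta$ with the same dithers. Such nominal vectors never overflow.

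A dithered grid separates two real numbers $y,y'$ with probability at most $|y-y'|/q$. So $e_j+Z_j$ changes a symbol with probability at most $3/q$. Given the past, a step is thus irregular with probability at most $4N/q$. With probability tending to one, at most $5NT/q\le T/4$ steps are irregular.

*Decoding.* A *script* specifies, for each step, either an element of $\mathcal N$ or the full vector of recorded symbols. It may use the second option at most $5NT/q$ times. The number of scripts is at most

$$(2|\mathcal N|)^T2^{C\Lambda N^2T/q}\le2^{CK\Lambda^3T}.\tag{5}$$

A message and a script determine a simulated run of the highway. The decoder seeks the unique message for which some script reproduces the last column's symbols. The true message passes this test with probability tending to one.

*Wrong messages.* Condition on the dithers and on the entire true run of all highways. The unused table entries remain independent and uniform. Fix a wrong message and a script.

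Let $\mathcal S_t$ consist of the first column and all relays whose simulated and true histories differ before step $t$. These sets are nested, and they grow at most $N$ times. If the wrong message passes, they all avoid the last column.

Consider a step in which the script specifies $\theta$ and $\mathcal S_t$ avoids the last column. The simulated inputs on $\mathcal S_t$ are fresh table entries, and the other inputs equal the true ones. By Lemma 6 and the Cauchy–Binet formula, some $r\times r$ minor of $\sqrt\rho\,\widehat H[\mathcal S_t^c,\mathcal S_t]$ has squared modulus at least

$$\rho^{7r/8}N^{-2r}\ge\rho^{3r/4}.$$

Condition on the inputs outside this minor. Its $r$ outputs then have joint density at most $\rho^{-3r/4}$. For $\mathcal S_{t+1}=\mathcal S_t$ to hold, each of them must fall in a prescribed square of area $q^2$. This has probability at most $q^{2r}\rho^{-3r/4}=\rho^{-r/2}$.

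Sum over the possible sets of steps at which $\mathcal S_t$ grows. The wrong message and the script pass with probability at most

$$(T+1)^N\rho^{-(r/2)(3T/4-N)}.$$

By (5), every rate below $3r\Lambda/8-CK\Lambda^3$ bits per step is achievable. Since $r\ge cW\Lambda$ and $K\Lambda\le C\tau^4$, while $W=\tau^7$, this is at least $cW\Lambda^2$ when $\rho_0$ is large. ∎

Next, we implement the encoders and decoders inside the network. Number the $W^2/2$ relays of each cell. The *label* of a relay consists of this number and the position of its cell within its district. There are $L^2/2$ labels.

**Lemma 8.** *Simultaneously, every two relays with the same label in adjacent good districts can communicate at rate $c\Lambda^2/L$ in each direction.*

*Proof.* In one frame, each highway carries $W^2/2$ codewords of $T$ steps. The $i$th codeword is encoded by relay $i$ of the first cell and decoded by relay $i$ of the last cell. Time-sharing among the classes takes $O(KW^2T)$ slots.

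Beforehand, each relay of the first cell must send $O(\Lambda T)$ bits to each first-column relay. There are at most $Wm$ of the latter. Route these bits through the boxes of the cell, first parallel to the column and then perpendicular to it.

A route visiting a given box has its source in that box's column or its destination in that box's row. There are $O(W^2m^2)$ such routes. Collection in the last cell is symmetric, and each cell is an end of at most eight highways. By Lemma 3 with $s=m$, all these transfers together take

$$O(W^2m^2\Lambda\nu T)=O(\tau^3W^2T)=O(KW^2T)$$

slots. Each required link thus carries $cW\Lambda^2T$ bits in a frame of $O(KW^2T)$ slots. ∎

### C. Routing

Call an $\ell L$-square a *region*. The next lemma is a form of the percolation argument in [7].

**Lemma 9.** *W.h.p., each inner region contains $\lceil\ell/2\rceil$ distinct numbered good districts, called hubs, with the following property. Equally numbered hubs in adjacent inner regions are joined by paths of good districts, and each district lies on at most eight of these paths.*

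*Proof.* Under the Poisson law, inner districts are independent, and each of their unit squares is occupied with probability greater than $0.6$. By Hoeffding's inequality, a district is bad with probability at most $\eta=L^2e^{-m^2/50}\le\rho e^{-m^2/50}$. This is arbitrarily small when $\rho_0$ is large.

Consider an inner region, or the union of two adjacent ones. Suppose that it has fewer than $\ell/2$ disjoint good crossings in a lengthwise direction. By Menger's theorem, fewer than $\ell/2$ good districts block all such crossings. By planar duality, these districts and the bad ones contain a self-avoiding transverse path, with diagonal moves allowed. At least half of its first $\ell$ districts are bad. This has probability at most $2\ell\cdot16^\ell\eta^{\ell/2}\le n^{-2}$.

A union bound and the Poisson comparison give $\lceil\ell/2\rceil$ disjoint crossings in every case, including both directions of each region. Place hub $i$ where the region's $i$th horizontal and vertical crossings meet.

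The $i$th long crossing of two adjacent regions meets the $i$th transverse crossing of each, and so connects their hubs. A district belongs to at most four pairs of regions. For each pair, it lies on at most two of the crossings used. ∎

*Proof of the upper bound in Theorem 2.* Apply Lemma 2 with $s=\ell L$. Split each message equally among the $J=\lceil\ell/2\rceil L^2/2$ combinations of hub number and label.

First send each part to the corresponding relay in the region assigned to its source. This traffic has load $O(b+bs^2/J)=O(b\ell)$ and range $O(s)$. By (3) and (4), its latency is at most $b(\log n)^C$. The same holds for the final delivery from relays to destinations.

In between, each part follows the route of Lemma 2 along the paths of Lemma 9, keeping its hub number and label. A link of Lemma 8 then carries traffic

$$O\big(bs(d+s)/J\big)=O\big(b(d+s)/L\big).$$

Dividing by its rate gives latency $O(b(d+s)/\Lambda^2)$. ∎

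*Proof of the upper bounds in Theorem 1.* Since $D$ is a positive power of $n$, the term $(\log n)^C$ is negligible compared with $D/\Lambda^2$. Link exchange has load $O(D^2)$ and range at most $D$. Hence $\delta_{\mathsf{link}}=O(D^3/\Lambda^2)$.

For summation, assign the nodes to inner $D$-squares as in Lemma 2. Each such square contains $\Theta(D^2)$ nodes, among which we divide the $B$ coordinates evenly. Every node within distance $5D$ of the square sends each of its coordinates to the node responsible for that coordinate. The latter computes that coordinate of the sum for every node assigned to the square, and returns the results.

Per input bit, both phases have load $O(1)$ and range $O(D)$. Hence $\delta_{\mathsf{sum}}=O(D/\Lambda^2)$. ∎

The same upper bound holds for any coordinatewise rule with $O(\omega)$-bit outputs, such as a rounded weighted average or a median.

## VI. Converse

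Take a horizontal or vertical line containing no node, and let $x_j$ be the distance of node $j$ from it. Let $H$ be the matrix of gains from one side to the other. Define

$$\mathcal C=\max_{\Sigma\succeq0,\ \Sigma_{ii}\le1}\log_2\det(I+\rho H\Sigma H^*).$$

We use the cut-set bound [20] in the following form. In any code of length $T$, the information that the receiving side's observations carry about the sending side's data, given the receiving side's own data, is at most $T\mathcal C$.

**Lemma 10.** *On the event of Lemma 1, every such line satisfies*

$$\mathcal C\le C\sqrt n\,\Lambda^2+C\sum_j\log^+(1/x_j).$$

*Proof.* Fix $\Sigma$, and put $f(G)=\log_2\det(I+\rho G\Sigma G^*)$. By Fischer's inequality, $f$ is subadditive over blocks of rows. Also, for positive weights with $\sum_a\lambda_a\le1$,

$$f\Big(\sum_aG_a\Big)\le\sum_af\big(\lambda_a^{-1/2}G_a\big).\tag{6}$$

Indeed, $(\sum G_a)\Sigma(\sum G_a)^*\preceq\sum\lambda_a^{-1}G_a\Sigma G_a^*$, and $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices.

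Let $s_i=2^i\Lambda$ for $i\ge0$. Call a receiver–transmitter pair $(z,w)$ *$i$-far* if $w$ is at least $4s_i$ from the center of the $s_i$-square containing $z$. An $(i+1)$-far pair is also $i$-far. Write

$$H=H_{\mathrm{near}}+\sum_{i\ge0}H_i,$$

where $H_i$ retains the pairs that are $i$-far but not $(i+1)$-far. Such pairs are at distance between $3s_i$ and $10s_i$.

*Far pairs.* Divide the rows of $H_i$ into blocks $H_Q$ according to their $s_i$-square $Q$. Only $O(\sqrt n/s_i)$ blocks are nonzero, and their squares lie within $10s_i$ of the line. Let $N_Q$ count the nodes within $9s_i$ of the center of $Q$. The block has at most $N_Q$ nonzero rows and columns, and Lemma 1(b) gives $\sum_QN_Q\le C\sqrt n\,s_i$.

Apply Lemma 4 with $p_Q=\lceil\Lambda+i+2\log_2(1+N_Q)\rceil$. It gives $H_Q=P_Q+E_Q$, where $P_Q$ has rank at most $p_Q^2$ and entries $O(1)$, while $E_Q$ has entries $O(2^{-p_Q})$.

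In (6), give weight $1/2$ to $H_{\mathrm{near}}$, and weight $2^{-i-3}$ to each of the two parts of $H_i$. The entries of $\Sigma$ have modulus at most one, so $Q$ contributes at most

$$p_Q^2\log_2\big(1+C2^i\rho N_Q^3\big)+C2^i\rho N_Q^34^{-p_Q}\le Cp_Q^3.$$

Since $1+N_Q\le(1+s_i^2)(1+N_Q/s_i^2)$ and $\log^3(1+x)\le Cx$, we have $p_Q^3\le C(\Lambda+i)^3+CN_Q/s_i^2$. The total contribution of the far pairs is therefore at most

$$C\sqrt n\sum_{i\ge0}\frac{(\Lambda+i)^3}{2^i\Lambda}\le C\sqrt n\,\Lambda^2.$$

*Near pairs.* These pairs are at distance less than $5\Lambda$, so they involve $O(\sqrt n\Lambda)$ receivers. Let receiver $j$ have $N_j$ near transmitters. Each of them is at distance at least $x_j$ from it.

Apply $2n_un_v\le n_u^2+n_v^2$ to the pairs of nearby unit squares along the line. Lemma 1(b) then gives $\sum_jN_j\le C\sqrt n\Lambda^3$. Summing over these receivers,

$$f(\sqrt2H_{\mathrm{near}})\le\sum_j\log_2\big(1+2\rho N_j^2x_j^{-\alpha}\big)\le C\sum_j\Big(\Lambda+\frac{N_j}{\Lambda^2}+\log^+\frac1{x_j}\Big).$$

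This proves the lemma. ∎

*Proof of the lower bound in Theorem 2.* By Fano's inequality, the traffic crossing a line in one direction is at most $\delta\mathcal C$. Integrate over all horizontal and vertical lines meeting $\Omega$, in both directions. Each pair is counted with weight at least its distance. Since $\int\log^+(1/|x|)\,dx=2$, Lemma 10 gives

$$\sum_{i,j}b_{ij}|z_i-z_j|\le C\delta\,(n\Lambda^2+n).\qquad∎$$

For summation, we must also show that the sums cannot be compressed much.

**Lemma 11.** *W.h.p., the adjacency matrix between the right and left halves of $\Omega$ has rank at least $c\sqrt nD$ over $\mathbb F_2$.*

The proof is in Appendix B.

*Proof of the lower bounds in Theorem 1.* By Lemma 1(a), at least $cn$ nodes each have at least $cD^2$ neighbors at distance at least $D/2$. Theorem 2 then gives $\delta_{\mathsf{link}}\ge cD^3/\Lambda^2$.

For summation, use the vertical diameter. The variables $\log^+(1/x_j)$ are independent, with first and second moments $O(n^{-1/2})$. Their sum is $O(\sqrt n)$ w.h.p., so $\mathcal C=O(\sqrt n\Lambda^2)$.

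Lemma 11 provides a square submatrix of order at least $c\sqrt nD$ with odd determinant. This submatrix is invertible modulo $2^\omega$. Given all the other data, the sums on the right therefore determine at least $c\sqrt nD\,\omega B$ independent uniform bits on the left. Fano's inequality gives

$$\delta_{\mathsf{sum}}\ge c\sqrt nD/\mathcal C\ge cD/\Lambda^2.\qquad∎$$

## Appendix A: Proof of Lemma 5

Put $p=5k=m/320$.

*Step 1: The points determine polynomials stably.* We follow the idea of [18] and use three classical facts.

- A real plane algebraic curve of degree $e$ has at most $e(2e-1)$ connected components [21].
- If $E$ is a measurable subset of a planar convex body $Q$, a real polynomial of degree at most $p$ satisfies $\sup_Q|P|\le(8|Q|/|E|)^p\sup_E|P|$ [22].
- By Bernstein's growth inequality, a univariate polynomial of degree at most $p$ that is bounded by one on $[-\frac12,\frac12]$ is bounded by $5^p$ on the complex unit disc.

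Let $P$ be real, of degree at most $p$, and let $M>\max_{\mathcal A}|P|$. For all but finitely many $M$, the curve $P^2=M^2$ contains none of the $2(m+1)$ unit grid lines of $Q$. It then meets each of them in at most $2p$ points.

A unit square meeting the curve either has one of these points on its boundary or contains a whole component of the curve. The number of such squares is at most

$$16p(m+1)+8p^2\le40pm=m^2/8.$$

At least $m^2/8$ unit squares therefore contain a point of $\mathcal A$ and miss the curve. On these squares $|P|<M$. The second fact now gives

$$\sup_Q|P|\le64^p\max_{\mathcal A}|P|.$$

This extends to complex $P$ by multiplying by a unit constant and taking real parts.

Rescale $Q$ to the centered unit square, with complex coordinate $\xi$, and write $P=\sum_{i+i'\le p}v_{ii'}\xi^i\bar\xi^{i'}$. Apply Bernstein's inequality in each real coordinate, at the values $(\xi+\xi')/2$ and $(\xi-\xi')/(2\mathrm i)$ with $|\xi|=|\xi'|=1$. Parseval's identity on this torus gives

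$$\|v\|\le25^p\sup_Q|P|\le1600^p\max_{\mathcal A}|P|.$$

Thus the matrix $V_{\mathcal A}$ that evaluates these monomials on $\mathcal A$ has full column rank, with smallest singular value at least $1600^{-p}$. The same holds for $V_{\mathcal B}$.

*Step 2: The Taylor coefficients are well conditioned.* Put $a=\alpha/4\ge1/2$, and write $(1-x-y)^{-a}=\sum_{i,j}F_{ij}x^iy^j$. All $F_{ij}$ are positive. Since $1-x-y=(1-x)(1-y)-xy$,

$$(1-x-y)^{-a}=\sum_{t\ge0}c_t\frac{x^t}{(1-x)^{a+t}}\frac{y^t}{(1-y)^{a+t}},\qquad c_t=\frac{a(a+1)\cdots(a+t-1)}{t!}\ge2^{-t}.$$

The leading $k\times k$ block of $F$ is therefore $F_k=U\operatorname{diag}(c_t)U^{\mathsf T}$. Here $U$ is the leading block of the lower triangular matrix of the map

$$\phi(x)\mapsto(1-x)^{-a}\phi\big(x/(1-x)\big).$$

The inverse map is $\phi(x)\mapsto(1+x)^{-a}\phi(x/(1+x))$. By Cauchy's estimate on $|x|=1/2$, the entries of $U^{-1}$ have modulus at most $2^{k+a}$. Hence $\|F_k^{-1}\|\le C_0^k$, with $C_0$ depending only on $\alpha$.

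*Step 3: Truncation.* Let $o$ be the center of $Q$. Write $w=o+m\xi$ and $z=o+gm-m\zeta$, and put $x=\xi/g$ and $y=\zeta/g$. Then

$$(gm)^{\alpha/2}|z-w|^{-\alpha/2}=\sum_{i,i',j,j'}F_{ij}F_{i'j'}\,x^i\bar x^{i'}y^j\bar y^{j'}.$$

Keep the terms with $i+i'\le p$ and $j+j'\le p$. The resulting matrix is $V_{\mathcal B}GV_{\mathcal A}^{\mathsf T}$, where $G$ has entries $g^{-i-i'-j-j'}F_{ij}F_{i'j'}$.

The submatrix of $G$ with all four indices below $k$ is $F_k\otimes F_k$, multiplied on each side by a diagonal matrix with entries at least $g^{-2k}$. By Steps 1 and 2,

$$\sigma_{k^2}\big(V_{\mathcal B}GV_{\mathcal A}^{\mathsf T}\big)\ge1600^{-10k}C_0^{-2k}g^{-4k}.\tag{7}$$

Every omitted term has total degree greater than $5k$. The full series has positive coefficients and sums to $4^a$ at $x=y=1/4$. Since $|x|,|y|\le1/g$, the omitted matrix has norm at most $m^24^a(4/g)^{5k}$.

For a large constant $g$, this is at most half of the right side of (7), for every $k\ge1$. Weyl's inequality and division by $(gm)^{\alpha/2}$ complete the proof. ∎

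## Appendix B: Proof of Lemma 11

For each point $o=(0,4Di)$ with $i\in\mathbb Z$ and $|o|\le R_n/2$, form the window

$$U=o+(0,D/10]^2,\qquad V=o+[-D,0)\times[-2D,2D).$$

There are $\Theta(\sqrt n/D)$ disjoint windows, and all left neighbors of a point of $U$ lie in $V$. W.h.p., every $U$ contains at least $D^2/200$ nodes and every $V$ at least $2D^2$. Condition on these counts. The windows are then independent, with independent uniform nodes in each part.

Fix a window. For $z\in U$, let $v(z)$ be the indicator vector of its neighbors in $V$. We first show that two such vectors rarely coincide.

Take $z,z'\in U$ and put $u=z'-z$, so that $|u|\le D/7$. The ray from $z$ in a unit direction $e$ leaves the radius-$D$ disc about $z'$ at distance

$$\langle u,e\rangle+\sqrt{D^2-|u|^2+\langle u,e\rangle^2}.$$

This is within $|u|/7$ of $D+\langle u,e\rangle$.

Among the directions within $\pi/3$ of the negative horizontal axis, those with $|\langle u,e\rangle|\ge|u|/2$ have measure at least $\pi/3$. Each gives a segment of length at least $|u|/3$ in the symmetric difference of the two discs. This segment is at distance at least $6D/7$ from $z$, so it lies to the left of the diameter, and hence in $V$. The symmetric difference thus has area at least $cD|u|$ in $V$, and

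$$\Pr\big(v(z)=v(z')\big)\le e^{-cD|z-z'|}.$$

Given the nodes of $V$, let $\chi$ be the probability that two independent uniform points of $U$ have the same vector. Integrating the last bound gives $\mathbb E\chi\le CD^{-4}$. With probability at least $1/2$, therefore, $\chi\le2CD^{-4}$. Assume that this holds.

Reveal the nodes of $U$ one at a time, and suppose that their vectors currently span a space of dimension $t$. There are $t$ coordinates that determine every vector in this space. The corresponding $t$ circles divide the plane into at most $t^2+1$ regions. So the space contains at most $t^2+1$ values of $v(z)$ that have positive probability.

By Cauchy–Schwarz, the next vector lies in the space with probability at most $\sqrt{(t^2+1)\chi}$. This is at most $1/2$ as long as $t\le c'D^2$, for a small constant $c'$. The Chernoff bound now shows that the window has rank at least $cD^2$ with probability at least $1/3$ overall.

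The windows are independent and their number tends to infinity. Hence, w.h.p., at least a quarter of them have this rank. Their rows have disjoint supports, so the ranks add up to at least $c\sqrt nD$. ∎
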